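# An Approximate Dense Model Theorem for Differential Privacy against Subexponential Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi, Ilango, Kamath, Kumar and Manurangsi (FOCS 2023) separated computational differential privacy (CDP) from statistical differential privacy (SDP) under cryptographic assumptions. Their task is nontrivial only on a special set of datasets, and their mechanism is broken in quasi-polynomial time. We prove unconditional limits on removing both features.

Fix constants $\varepsilon,\gamma>0$. Consider mechanisms on $n$-bit datasets, with outputs of polynomial length, that are $(\varepsilon,1/n)$-CDP against circuits of size $2^{n^\gamma}$. For some $c=c(\gamma)>0$ we show:

- If such a mechanism solves an efficiently checkable *shift-invariant* task, then so does a possibly inefficient *pure* $(\varepsilon+n^{-c})$-SDP mechanism. It loses $n^{-c}$ in success probability, and its answer is correct for some dataset within distance $n^{1-c}$ of the input.
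- No such mechanism solves the low diameter set problem of Ghazi et al. with diameter $o(n)$ and constant probability.
- With privacy against size $2^\kappa$ and $\delta=2^{-\kappa}$, where $n^\gamma\le\kappa\le n$, the verifiable version of that problem can be solved on only a $2^{-\Omega(\kappa/\log n)}$ fraction of datasets. This is tight up to logarithmic factors in the exponent.

All three follow from a dense model theorem that handles every edge of the hypercube at once, up to $n^{1-c}$ changed bits.

## I. Introduction

Computational differential privacy [BNO08, MPRV09] protects a dataset only from efficient observers. Ghazi et al. [GIKKM23] gave the first task on which this relaxation helps a single curator who has unlimited time.

Their starting point is the *low diameter set problem* $\mathsf{LDS}_\tau$: given $x\in\{0,1\}^n$, output a circuit that accepts $x$ and rejects every point at distance more than $\tau$ from $x$. They show that SDP cannot solve it for $\tau=n^{0.9}$, and ask whether CDP can. Their separation uses a variant. In it, the circuit comes with a proof of low diameter, and it has to accept $x$ only when $x$ lies in a set $\mathcal R$ of density $n^{-o(\log n)}$. They also ask for a separation that withstands subexponential adversaries.

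The original problem treats all datasets alike, whereas the variant singles out $\mathcal R$. This suggests the following question.

**Question 1.** *Against subexponential adversaries, can CDP beat SDP on a task that treats all datasets alike? How dense can $\mathcal R$ be?*

Earlier conversions from CDP to SDP do not reach this question. Those of Groce, Katz and Yerukhimovich [GKY11] and of Bun, Chen and Vadhan [BCV16] need low-dimensional outputs or black-box use of certain primitives. The low diameter set problem was designed to avoid both conditions.

The dense model theorem [RTTV08, MPRV09] allows arbitrary outputs, but it treats one pair of datasets. Vadhan asked for an extension to all adjacent pairs [Vad17, Open Problem 10.8], and [GIKKM23] refutes the general extension under its assumptions. Applying the one-pair theorem edge by edge gives models that need not agree. A hybrid argument along $\tau$ edges multiplies $\delta$ by about $e^{\varepsilon\tau}$.

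*Our Contributions.* We show that an approximate extension does hold, at every subexponential security level.

**Theorem 2** (Informal version of Theorem 3). *Suppose that each bit of $X$ is $\varepsilon$-private, given the other bits and a polynomial-length string $Y$, against circuits of size $2^{n^\gamma}$. Then $(X,Y)$ is indistinguishable, with advantage $O(1/n)$ and by somewhat smaller circuits, from a pair $(X',Y)$ with the following property. Changing $o(n)$ bits of $X'$, with high probability, makes all bits statistically $(\varepsilon+o(1))$-private at once.*

This gives a barrier based on symmetry. It applies in any polynomial output dimension and to any use of cryptography. It also shows that no choice of hash function or obfuscator gives subexponential security for the task of [GIKKM23].

The case of polynomial-size adversaries, in which the question about $\mathsf{LDS}_\tau$ was first posed, remains open.

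*Organization.* Section II states the results and outlines the proof, and Section III fixes notation. Sections IV–VI construct an approximately private model. Section VII makes it purely private. Section VIII derives the results, and Section IX lists open problems.

## II. Overview of the Results

### A. The Main Result

Write $d$ for Hamming distance and $x^i$ for $x$ with bit $i$ flipped. A distribution $\mu$ on $\{0,1\}^n$ is *$\varepsilon$-smooth* if $\mu(x)\le e^\varepsilon\mu(x^i)$ for all $x,i$. A random pair $(X,Y)$ is *$(\varepsilon,\delta,S)$-private* if, for every $i$ and every circuit $\mathcal A$ of size at most $S$,
$$\Pr[\mathcal A(X^i,Y)=1]\le e^\varepsilon\Pr[\mathcal A(X,Y)=1]+\delta .$$
These are the strong Santha–Vazirani sources and their computational analogues, familiar from two-party privacy [MMPRTV10, HMST22].

Throughout, $Y$ and the outputs of CDP mechanisms have length at most a fixed polynomial in $n$, and $n$ is sufficiently large.

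**Theorem 3** (Main Result). *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $0\le\varepsilon\le c\ln n$ and $S\ge1$, and let $(X,Y)$ be $(\varepsilon,1/n,S2^{n^\gamma})$-private.*

*(a) For every function $g(x,y)\in\{0,\dots,n\}$ of circuit size $S$, there are $X',Z$, jointly distributed with $(X,Y)$, such that:*

1. *$g(X',Y)=g(X,Y)$;*
2. *$\Pr[d(X',Z)>n^{1-c}]\le n^{-c}$;*
3. *given any value of $Y$, the law of $Z$ is $(\varepsilon+n^{-c})$-smooth.*

*(b) There are $X',Z$ satisfying 2 and 3 such that no circuit of size $S$ distinguishes $(X',Y)$ from $(X,Y)$ with advantage above $2/n$.*

### B. Consequences

In the corollaries, $\varepsilon$ and $\gamma$ are positive constants and $c>0$ depends only on $\gamma$.

A task is a utility function $u(x,y)\in\{0,1\}$. It is *shift-invariant* if for every output $y$ and every $v\in\{0,1\}^n$ there is an output $y_v$ with $u(x\oplus v,y_v)=u(x,y)$ for all $x$.

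**Corollary 4.** *Let $u$ be shift-invariant and have polynomial-size circuits. Suppose a mechanism is $(\varepsilon,1/n)$-CDP against size $2^{n^\gamma}$ and succeeds with probability $\alpha$ on a uniform dataset. Then some $(\varepsilon+n^{-c},0)$-SDP mechanism, not necessarily efficient, has the following guarantee. On every $x$, with probability at least $\alpha-n^{-c}$, its output is useful for a dataset within distance $n^{1-c}$ of $x$.*

**Corollary 5.** *Let $\tau=o(n)$. A mechanism that is $(\varepsilon,1/n)$-CDP against size $2^{n^\gamma}$ solves $\mathsf{LDS}_\tau$ on a uniform dataset with probability at most $2n^{-c}$.*

A *$\tau$-diameter verifier* [GIKKM23] is a polynomial-size circuit $V$ that accepts a circuit $C$ and a proof only if $C^{-1}(1)$ has diameter at most $\tau$.

**Corollary 6.** *Let $V$ be a $\tau$-diameter verifier with $\tau=o(n)$, and let $n^\gamma\le\kappa\le n$. If a mechanism is $(\varepsilon,2^{-\kappa})$-CDP against size $2^\kappa$, then for uniform $x$ its output satisfies*
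$$\Pr[V\text{ accepts and }C(x)=1]\le 2^{-\Omega(\kappa/\log n)} .$$
*For a suitable verifier with $\tau=0$, an $(\varepsilon,2^{-\kappa})$-SDP mechanism attains $2^{-O(\kappa\log n)}$.*

Thus at these security levels the largest possible density of $\mathcal R$ is $2^{-\tilde\Theta(\kappa)}$, for CDP and SDP alike.

### C. A Walk That Stays Useful

We start at $X$ and flip bits with log-odds bounded by $\varepsilon$. If such a walk stays useful long enough to become nearly stationary, then its position is nearly private in the statistical sense. Computational privacy gives control of only the first $t_0$ steps, where $t_0$ is a small power of $n$.

To extend a lifetime $t$, let $\psi$ be the probability that the walk is still in good condition after a random number of further steps, at most $t$. We bias the walk by $e^{k\psi}$ with $k\ll t$. This costs only about $k/t$ in relative entropy per step.

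If the biased walk nevertheless loses much of $\psi$, then reversibility gives a code for $X$ that is shorter by $\Omega(k)$ bits. This code describes $X$ within a subcube containing the flipped coordinates. We choose in advance codes that cannot be improved by that much. The biased walk therefore lives polynomially longer, and a constant number of such extensions suffices.

### D. Renewing the Subcube

The main difficulty is that the subcube must meet three requirements. It must contain the flipped coordinates, it must be independent of $X$, and it must be renewed so that the next extension can use a larger one. Biasing its renewal would destroy its independence.

We therefore let coordinates travel to the walk through a row of buffers. Each bias acts only on the near buffers, while the subcube is determined by unbiased motion in the far ones.

Coordinates that have just left the subcube remain slightly correlated with the walk. We repair a few of them using concentration of measure. The repair raises the cost per step from $\beta$ to about $\sqrt\beta$ at each extension, which is affordable a constant number of times.

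### E. Earlier Ideas Used in the Proof

Iterative improvement of predictors follows [TTV09, VZ12], and the use of codes follows Yao's notion of computational entropy (see [BSW03]). Lemma 14 is a form of Jarzynski's identity [Jar97]. We also use the forward–backward martingales of [LZ88] and local stationarity in the sense of [LMRRW24]. Our corrector is a brute-force variant of the online algorithm of [EMM20].

Section VII uses a proximal step as in [JKO98] and an HWI-type inequality [OV00]. That inequality is an endpoint form of Samson's displacement convexity on the cube [Sam22], and we prove it directly with the same entropic couplings.

## III. Preliminaries

A mechanism $M$ is *$(\varepsilon,\delta)$-CDP against size $S$* if
$$\Pr[\mathcal A(M(x))=1]\le e^\varepsilon\Pr[\mathcal A(M(x^i))=1]+\delta$$
for all $x,i$ and all circuits $\mathcal A$ of size at most $S$. It is *$(\varepsilon,\delta)$-SDP* if this holds for all functions $\mathcal A$. In the first case, hard-wiring $x$ shows that $(X,M(X))$ is $(\varepsilon,\delta,S)$-private for uniform $X$.

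Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. The transport distance $\mathcal W$ is the least expected Hamming distance over all couplings. The notation $\tilde O$ hides powers of $\log n$, and *negligible* means $n^{-\omega(1)}$. Constants may depend on $\gamma$ and on the polynomial bounding the length of $Y$.

### A. Standard Tools

Put $\zeta=n^{-20}$. Real-valued circuits output multiples of $\zeta$.

**Fact 7.** *Suppose a randomized circuit of size $S$ has $\mathrm{poly}(n)$ input bits and an output of magnitude $\mathrm{poly}(n)$. Then a deterministic circuit of size $S\cdot\mathrm{poly}(n)$ computes its expectation within $\zeta$ on every input.*

This follows from Hoeffding's inequality and a union bound over the inputs.

**Fact 8** (Marton [Mar86]). *Every distribution $\mu$ on $[n]^\lambda$ satisfies $\mathcal W(\mu,\mathrm{unif})\le\sqrt{\lambda\,\mathrm{KL}(\mu\|\mathrm{unif})/2}$.*

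Let $A(\theta)=\ln(1+e^\theta)$ and $a(\theta)=A'(\theta)=1/(1+e^{-\theta})$. The relative entropy between coins of biases $a(\theta)$ and $a(\theta')$ is
$$\mathrm{kl}(\theta\|\theta')=a(\theta)(\theta-\theta')-A(\theta)+A(\theta').$$
Since $A$ is convex, any reals $\theta_0,\dots,\theta_q$ satisfy
$$\mathrm{kl}(\theta_q\|\theta_0)\le a(\theta_q)(\theta_q-\theta_0)-\sum_{j=1}^q a(\theta_{j-1})(\theta_j-\theta_{j-1}).\tag{1}$$

### B. Parameters

In Sections IV–VI we fix $(X,Y)$ and $g$ as in Theorem 3(a), and round $\varepsilon$ up to a multiple of $\zeta$. Every function takes $y$ as an implicit argument.

Let $J=\lceil20/\gamma\rceil$. Let $1/\nu$ be the least integer for which $L:=\nu^{-6\cdot3^J}$ satisfies $L^{J+4}\ge n/\nu^2$. Then $\nu=n^{-\Theta(1)}$, $L^{J+4}=\Theta(n/\nu^2)$ and $L^{J+3}\le\nu^2n$. Set
$$\lambda=L^4,\qquad t_j=L^{j+4},\quad T_j=t_j/\nu\quad(0\le j<J),\qquad t_J=n^{10},$$
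$$\beta_j=\nu^{6\cdot3^{J-j}},\qquad k_j=\beta_jt_{j-1},\qquad w_j=\nu k_j\qquad(1\le j\le J).$$
At level $j$, the number $t_j$ is the lifetime, $k_j$ the strength of the bias, $\beta_j$ its cost per step, and $w_j$ a tolerance.

Section V defines block lengths $n_0<\dots<n_J$. They are multiples of $\lambda$, with $n_j=\tilde O(t_j/\nu)$ for $j<J$ and $n_J=O(L^{J+4})$. We will use the estimates
$$\sqrt{\beta_{j-1}}\le\nu^3\beta_j,\qquad \tilde O\big(t_{j-1}/\sqrt L\big)=o(\nu w_j).\tag{2}$$
In particular, $\tilde O(n_j/\sqrt\lambda)$, $\tilde O(\sqrt{t_0})$ and $k_{j-1}$ are all $o(\nu w_j)$.

## IV. Certificates and Correctors

Fix $1\le j\le J$. A *block* is a list $b\in[n]^{n_j}$ of coordinates. A *$b$-subcube* is obtained by fixing all coordinates that do not occur in $b$.

**Definition 9.** A level-$j$ *certificate* is a circuit $\Lambda_j(x,b)\in[-2n_j,0]$, independent of the order of $b$, such that $\sum_xe^{\Lambda_j(x,b)}\le1$ over every $b$-subcube. A *score* is a randomized procedure $W(x,b)\in[-\infty,\mathrm{poly}(n)]$ such that $\sum_x\mathbb E\,e^{W(x,b)}\le\mathrm{poly}(n)$ over every $b$-subcube.

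One can read $-\Lambda_j$ as a code length.

Given certificates $\Lambda_1,\dots,\Lambda_J$, let $F_j(x,v)$ approximate, by Fact 7, the mean of $\Lambda_j(x,b)$ over uniform blocks $b$ with prefix $v$. Put $h_j(x)=F_j(x,\emptyset)$.

The $j$th *corrector* reads the first $n_j$ entries of a list, or the whole list if it is shorter, in chunks of length $\lambda$. Having output $v$ so far, it replaces the next chunk by a nearest chunk $v'$ such that
$$F_j(x,vv')\ge F_j(x,v)-1/n_j .$$
It finds $v'$ by exhaustive search. The exact conditional means form a martingale in $[-2n_j,0]$, so at least a $1/(4n_j^2+1)$ fraction of all chunks qualify.

Let $D(x,b)$ be $3\ln n$ times the total number of entries changed when the $J$ correctors are run separately on the list $b$.

**Lemma 10.** *There is a function $\Lambda_j^*(x,b)$, independent of the order of $b$, such that $\sum_xe^{\Lambda_j^*(x,b)}\le2$ over every $b$-subcube and*
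$$h_j(x)-D(x,b)\le\Lambda_j^*(x,b)+2 .$$

*Proof.* Let $\Lambda_j^*(x,b)$ be the maximum of $\Lambda_j(x,b')-3q\ln n$, over all $q$ and all multisets $b'$ obtained by replacing $q$ entries of $b$. For each $q$ there are at most $n^{2q}$ such multisets. A $b$-subcube is covered by $2^q$ of the $b'$-subcubes. Hence the sum is at most $\sum_q(2/n)^q\le2$. The inequality holds because the corrector's output $b'$ has $\Lambda_j(x,b')\ge h_j(x)-2$. ∎

**Lemma 11.** *Let a random list of length at most $n_j$ consist of three segments, each a union of chunks. Let a random variable $\mathcal O$ determine $y$, $x$ and the first segment. Suppose the second segment has length $q$, and its law given $\mathcal O$ has expected relative entropy at most $I$ from uniform. Suppose the third is uniform given $\mathcal O$ and the second. Then the last two segments contribute $\tilde O(\sqrt{qI}+n_j/\sqrt\lambda)$ to $\mathbb E D$.*

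*Proof.* Let $\mu$ be the law of a chunk given $\mathcal O$ and the earlier chunks. Apply Fact 8 to $\mu$ and to the uniform law on the qualifying chunks. This bounds the expected number of changes by $\sqrt{\lambda\,\mathrm{KL}(\mu\|\mathrm{unif})}+\tilde O(\sqrt\lambda)$. Sum over the chunks, using the chain rule and Cauchy–Schwarz. ∎

## V. The Walks

A *predictor* is a circuit $\theta(x,i)\in[-\varepsilon,\varepsilon]$ with $\theta(x^i,i)=-\theta(x,i)$. This section builds walks $K_0,\dots,K_J$ from an arbitrary predictor and arbitrary certificates.

### A. Tokens and Moves

Let $R=\lceil\ln^2n\rceil$ and $p_j=5Rj$. Arrange *cells* in *tiers* numbered $1,\dots,p_J+1$. For $j<J$, each tier in $(p_j,p_{j+1}]$ has $4T_j$ cells. The last tier has $L^{J+4}$ cells. Let $n_j$ be the number of cells in tiers up to $p_j+R$, so that $n_J$ counts all cells.

There are $n_J$ numbered *tokens*, each with a fixed *direction* in $[n]$. The directions are implicit arguments, like $y$. An *arrangement* $\pi$ puts one token in each cell.

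A *move* acts on a pair $(z,\pi)$, where $z\in\{0,1\}^n$. There are $p_J+1$ types of move:

- A *flip* names a cell of tier 1. It flips the bit of $z$ given by the direction of the token there.
- For each two consecutive tiers, a *swap* names one cell in each and exchanges their tokens.

A random move has a uniform type and uniform cells. For $j<J$, flips and swaps within tiers up to $p_j$ are *$j$-inner*, and the other moves are *$j$-outer*. All moves are $J$-inner.

**Lemma 12** (Locality). *Let $j<J$, and propose at most $T_j$ independent random moves. Except with negligible probability, no subsequence of them carries a token across $R/3$ tiers that lie beyond $p_j$.*

*Proof.* Such a crossing needs a time-ordered chain of at least $R/4$ swaps beyond $p_j$, each sharing a cell with the previous one. A random move names a given cell there with probability at most $1/(4T_j)$. So the expected number of chains of length $q$ is at most $T_j2^{-(q-1)}$. ∎

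For $j<J$, a *$j$-view* of an arrangement is sampled on a copy of it, as follows. Propose a uniformly random number in $\{0,\dots,T_j-1\}$ of random moves. Perform each $j$-outer one with probability $1/2$, and ignore the rest. Return the set of tokens now in tiers up to $p_j+R$. The $J$-view is the set of all tokens.

### B. States and Readouts

A *state* $\sigma$ consists of $(z,\pi)$, *counters* $c_0,\dots,c_J\in\zeta\mathbb Z$, and *reference values* $g^*,h_1^*,\dots,h_J^*$, which never change. Put $\mathcal C(\sigma)=\sum_jc_j$. All our runs have polynomial length, so only polynomially bounded counters will matter.

The initial state $\sigma(x,\pi)$ has $z=x$, zero counters, and reference values $g(x),h_1(x),\dots,h_J(x)$. The *root* is $\sigma(X,\pi)$, with $\pi$ and all directions uniform and independent.

We define increments $f_j(\sigma,m)$ by induction on $j$. Let $f_0(\sigma,m)=\theta(z,i)$ if the move $m$ flips bit $i$, and let $f_0=0$ on swaps.

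Given $f_0,\dots,f_j$, let $m^{(j)}\sigma$ be the result of applying $m$ and adding $f_i(\sigma,m)$ to $c_i$ for each $i\le j$. Put $\theta_j=f_0+\dots+f_j$. One step of the walk $K_j$ proposes a random move $m$ and goes to $m^{(j)}\sigma$ with probability $a(\theta_j(\sigma,m))$. Otherwise it stays.

> **Algorithm 1: $\mathsf{Read}_j(\sigma)$.**
> 1. Draw a $j$-view $U$ of $\sigma$. If $j=0$, return $\sigma$ and the list of tokens of $U$ in numerical order.
> 2. Run $K_{j-1}$ from $\sigma$ for a uniformly random number of steps in $\{0,\dots,t_{j-1}-1\}$, reaching $\sigma'$.
> 3. Call $\mathsf{Read}_{j-1}(\sigma')$ to obtain a state $\sigma''$ and a list.
> 4. Let $B$ be the set of tokens in tiers up to $p_{j-1}+3R$ of $\sigma'$. Append the unlisted tokens of $B$, and then the unlisted tokens of $U$, each in numerical order.
> 5. Fail if step 3 failed or if the listed tokens are not exactly $U$. Otherwise return $\sigma''$ and the list.

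A level-$j$ readout is *good* if it does not fail and the returned state, whose point we call $z''$, satisfies:

- **(G1)** Some $x'$ with $d(x',z'')\le t_0$ has $g(x')=g^*$.
- **(G2)** $h_i(z'')\ge h_i^*-w_i$ for $1\le i\le J$.
- **(G3)** For $1\le i\le j$, we have $c_{i-1}\le w_i$, and the first $n_i$ listed directions $b$ satisfy $D(z'',b)\le w_i$.

For $j\ge1$, let $\Psi_j(\sigma,U)$ be the probability of a good readout when the view is $U$. Lemma 12 gives three facts, each valid up to a negligible error.

- **(L1)** $\Psi_j(\sigma,U)$ does not depend on how tokens are placed in tiers from $p_j$ on, or on the directions of those among them that are outside $U$. Indeed, the runs and views in steps 2–4 inspect only tiers up to $p_{j-1}+3R=p_j-2R$. Here we use the inductive property of the lower increments stated below.
- **(L2)** A $j$-view contains every token in tiers up to $p_j$. Its law is unchanged by a $j$-inner move.
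- **(L3)** A $j$-view contains no token from beyond tier $p_j+2R$.

By Fact 7, we can therefore choose a circuit $\psi_j(\sigma)\in[0,1]$ within $2\zeta$ of the probability that $\mathsf{Read}_j(\sigma)$ is good. We choose it to *ignore $c_j,\dots,c_J$, and to read tokens and their directions only in tiers up to $p_j+2R$*. Define
$$f_j(\sigma,m)=\begin{cases}k_j\big(\psi_j(m^{(j-1)}\sigma)-\psi_j(\sigma)\big)&\text{if $m$ is $j$-inner,}\\0&\text{otherwise.}\end{cases}$$

By induction, $m^{(j)}$ is an involution that changes $\mathcal C$ by $\theta_j(\sigma,m)$. Hence a step of $K_j$ with a given move redistributes the mass on each pair $\{\sigma,m^{(j)}\sigma\}$ in proportion to $e^{\mathcal C}$. For $i\le j$, the walk $K_i$ decides each $j$-outer move by a fair coin.

**Lemma 13.** *Let $j\ge1$.*

*(a) At every state, $\mathbb E_m[a(\theta_{j-1})f_j]\ge-2\beta_j$.*

*(b) For a run $\sigma_0,\sigma_1,\dots$ of $K_j$ from an initial state and a stopping time $r\le t_j$,*
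$$\big|\mathbb E[\psi_j(\sigma_r)-\psi_j(\sigma_0)]-\mathbb E\,c_j(\sigma_r)/k_j\big|\le2\nu .$$
*In particular, $\mathbb E\,c_j(\sigma_r)\le2k_j$.*

*Proof.* (a) For fixed $U$ we have $\Psi_j(\cdot,U)=t_{j-1}^{-1}\sum_{r<t_{j-1}}K_{j-1}^r\varphi$, where $\varphi\in[0,1]$ is the probability that steps 3–5 give a good result. The sum telescopes to give
$$(K_{j-1}-I)\Psi_j(\cdot,U)\ge-1/t_{j-1}.$$
Outer moves contribute negligibly by (L1), and inner moves preserve the view by (L2). Average over $U$ and multiply by $k_j$.

(b) Inner moves change $\psi_j$ by exactly $c_j/k_j$ in total. By (L1), an outer move affects $\psi_j$ only through the view, up to $O(\zeta)$. Averaged over one step, this effect adds one to the duration of the view. That changes the law of the view by at most $1/T_j$ in total variation. The accumulated drift is at most $t_j(1/T_j+O(\zeta))\le2\nu$. ∎

### C. From Walks to Scores

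Fix $j\ge1$. A *script* is a sequence of polynomially many moves. It specifies which walk $K_i$, with $i\le j$, executes each move, and it specifies the coin for each $j$-outer move.

Given a set $P$ of $n_j$ cells, track $P$ through the accepted $j$-outer swaps. The script is *safe* for $P$ if the tracked set always contains all tiers up to $p_j$.

**Lemma 14.** *Fix a script that is safe for $P$, all directions, and a set $U$ of $n_j$ tokens whose directions form the block $b$. Let $\pi$ be uniform among the arrangements that put $U$ on $P$. Let the script lead from $\sigma(x,\pi)$ to $\sigma''$. Then, over every $b$-subcube,*
$$\sum_x\mathbb E\exp\big(\Lambda_j^*(z'',b)-\mathcal C(\sigma'')\big)\le\mathrm{poly}(n).$$

*Proof.* Let $N$ be the number of allowed arrangements. The counting measure on the initial states is at most $e^{\mathcal C}$ pointwise, because their counters vanish. Each step preserves this bound. An inner step redistributes mass on pairs in proportion to $e^{\mathcal C}$, and an outer step is a bijection preserving $\mathcal C$.

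By safety, $U$ always occupies the tracked cells, and only directions in $b$ are flipped. So the final states have $z''$ in the same subcube and one of $N$ arrangements. Their counters and reference values take polynomially many values. Summing over these states, dividing by $N$ and applying Lemma 10 proves the claim. ∎

We now define two kinds of level-$j$ score. On input $(x,b)$, both begin in the same way:

1. Sample the moves, the $j$-outer coins, a set $P$ as described below, and a uniform $\pi$.
2. Let $U$ be the tokens on $P$. Give them the directions $b$ in random order, and give the other tokens uniform directions.
3. Start at $\sigma(x,\pi)$.

The *value* of a final state $\sigma''$ and a list is
$$h_j(z'')-\mathcal C(\sigma'')-D(z'',\text{listed directions}).$$
It is $-\infty$ if the script is unsafe, a readout fails, or the list is not an ordering of $U$.

*Short scores.* There is one for each $r\le t_0$. Let $P$ consist of the tiers up to $p_j+R$. Run $K_0$ for $r$ steps, call $\mathsf{Read}_0$, and append the rest of $U$ in numerical order. Return the value.

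*The long score.* For $j<J$, sample $T_j$ moves and a uniform $r^*\in\{0,\dots,T_j-1\}$. Let $P$ be the cells that the accepted $j$-outer swaps among the first $r^*$ moves carry into the tiers up to $p_j+R$. For $j=J$, sample $t_J$ moves and let $P$ be all cells. Run $K_j$ with the first $t_j$ moves. At each time $r\le t_j$, perform steps 2–5 of $\mathsf{Read}_j(\sigma_r)$ on a copy of the state, with fresh randomness and with view $U$. Return the largest value.

By Lemmas 10 and 14 these are scores. Taking the maximum costs only a factor $t_j+1$.

An unsafe script carries a cell across $R$ tiers in at most two stretches, each of at most $T_j$ moves. By Lemma 12 this has negligible probability. Also, when $x=X$ and $b$ is uniform, the run starts at the root, and the root is independent of the moves, the coins and $r^*$.

## VI. Analysis of the Walks

### A. Choosing the Predictor and the Certificates

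Consider a path $\sigma_0,\dots,\sigma_r$ of $K_0$ with $r\le t_0$, recording only $(z,\pi)$. Let $\bar f(\sigma)$ be the expected change in $c_0$ in one step from $\sigma$. Let $M$ be the total change in $c_0$ along the path, minus $\sum_{q<r}\bar f(\sigma_q)$.

The *path tests* are the following functions, each scaled to $[0,1]$:
$$|M|,\qquad D\big(z_r,\text{directions listed by }\mathsf{Read}_0(\sigma_r)\big),\qquad \big(h_j(z_0)-h_j(z_r)\big)_+\quad(1\le j\le J).$$
Their unscaled ranges are $\tilde O(t_0)$, $\tilde O(n_0)$ and $O(n_j)$.

**Lemma 15.** *The predictor and certificates can be chosen so that:*

*(a) For a run of $K_0$ from the root, reversing the path changes the mean of each path test by at most $L^{-3}$.*

*(b) Each short or long level-$j$ score satisfies $\mathbb E\big(W(X,b)-h_j(X)\big)_+\le2\nu w_j$ for uniform $b$.*

*Proof.* Start with $\theta=0$ and $\Lambda_j=-n_j$. While a condition fails, we improve one circuit and rebuild the correctors, walks and scores.

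*Suppose (b) fails for $W$.* Using Fact 7, replace $\Lambda_j(x,b)$ by an approximation to
$$\mathbb E\max\{W(x,b),\ h_j(x)-D(x,b),\ -n_j\}-O(\log n),$$
where $b$ is randomly reordered inside the expectation. Each of the three terms is a score. By Jensen's inequality, the result is a certificate once the $O(\log n)$ term is large enough.

Its mean is at least
$$\mathbb E h_j+\mathbb E(W-h_j)_+-\mathbb ED-O(\log n).$$
By Lemma 11 and (2), this exceeds the old mean by $\nu w_j$. Hence $\Lambda_j$ is improved at most $2n_j/(\nu w_j)\le L^2$ times.

*Suppose (a) fails for a test.* In hybrid $q$, place the root at position $q$ of the path, and generate the two sides by independent runs of $K_0$ outward from it. Hybrids $0$ and $r$ are the path and its reversal.

Let $G(\sigma,\sigma')$ be the mean of the test when $\sigma,\sigma'$ occupy positions $q,q+1$ and the two sides run outward from them. Hybrids $q$ and $q+1$ differ by $\mathbb E[G(\sigma,\sigma')-G(\sigma',\sigma)]$, where $\sigma$ is the root and $\sigma'$ is one step from it. Swaps contribute zero, because $\pi$ is uniform.

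Let $v(x,i)\in[-1,1]$ be the mean of $G(\sigma,m\sigma)-G(m\sigma,\sigma)$, given that $z=x$ and that $m$ flips bit $i$. Then $v(x^i,i)=-v(x,i)$. For some $q$, and $i$ uniform,
$$\big|\mathbb E[a(\theta(X,i))\,v(X,i)]\big|\ge L^{-7}.$$

Consider the loss $\mathcal L(\theta)=\mathbb E\,A(\theta(X,i))$. It is nonnegative and starts at $\ln2$. Let $\theta'$ approximate $\theta\pm L^{-7}v$. We use Fact 7 on inputs with $x_i=0$ and extend antisymmetrically. Since $A''\le1/4$, the appropriate sign gives $\mathcal L(\theta')\le\mathcal L(\theta)-\frac34L^{-14}$.

Now clip $\theta'$ to $[-\varepsilon,\varepsilon]$, obtaining a predictor $\theta''$. Put $\xi=(\theta'-\varepsilon)_+\in[0,1]$. Convexity gives
$$\mathcal L(\theta')-\mathcal L(\theta'')\ge a(-\varepsilon)\big(e^\varepsilon\,\mathbb E\,\xi(X,i)-\mathbb E\,\xi(X^i,i)\big)\ge-1/n .$$
The last step applies privacy to the level sets of $\xi$. This is our only use of privacy. Since $1/n=o(L^{-14})$, the predictor is improved $O(L^{14})$ times.

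*Circuit size.* A round multiplies the largest circuit size by $n^{O(\lambda)}$. This accounts for the exhaustive searches in the correctors and in (G1), and for $O(J)$ nested uses of Fact 7. All circuits therefore have size $S\exp(\tilde O(L^{18}))\le S2^{n^\gamma}$, so privacy applies in every round. ∎

Fix such a choice for the rest of the section.

### B. Extending the Lifetime

For $j\ge1$, let $\tau_j$ be the first time at which a run of $K_j$ has $\psi_j<1/2$.

**Lemma 16.** *Let $0\le j\le J$ and $r\le t_j$, and run $K_j$ from the root. With probability $1-O(\nu)$:*

- *$\mathsf{Read}_j(\sigma_r)$ is good;*
- *$c_j(\sigma_r)\le w_{j+1}$, if $j<J$;*
- *$\tau_j>t_j$, if $j\ge1$.*

*Proof.* We use induction on $j$.

**Base case.** The quantity $M$ is a martingale with increments at most $2\varepsilon$, so $\mathbb E|M|=\tilde O(\sqrt{t_0})$. By Lemma 15(a), the same bound holds for its value $M^{\rm rev}$ on the reversed path. We have
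$$M-M^{\rm rev}=2c_0(\sigma_r)-\bar f(\sigma_0)+\bar f(\sigma_r).$$
Hence $\mathbb E|c_0(\sigma_r)|=\tilde O(\sqrt{t_0})=o(\nu w_1)$, and Markov's inequality gives the counter bound.

Fix $1\le i\le J$ and consider the list in the short level-$i$ score. Its first segment comes from $\mathsf{Read}_0$. At the root this segment would have uniform directions. By Lemmas 11 and 15(a), it therefore contributes $\tilde O(n_0/\sqrt\lambda)$ to $\mathbb ED$.

By locality, the other tokens never visit tier 1. Given $\pi$, the moves, the swap coins and the view, their directions are uniform and independent of $z_r$ and of the first segment. Lemma 11 now gives $\mathbb ED=o(\nu w_i)$ for the whole list.

Lemma 15(b) then yields $\mathbb E(h_i(z_r)-h_i(X))_+=O(\nu w_i)$. By Lemma 15(a), also $\mathbb E(h_i(X)-h_i(z_r))_+=O(\nu w_i)$. Markov's inequality gives (G2). Condition (G1) holds with $x'=X$, and (G3) is empty.

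**Inductive step, part 1: the root has a good readout.** We show that
$$\mathbb E\,\psi_j(\sigma_0)\ge1-O(\nu).\tag{3}$$
Consider $\mathsf{Read}_j$ at the root. By induction, with probability $1-O(\nu)$ the recursive readout is good and $c_{j-1}\le w_j$. Note that the recursive readout does not change $c_{j-1}$. It remains to show that the appended tokens contribute $o(\nu w_j)$ to $\mathbb ED$.

Let $U'$ be the $(j-1)$-view drawn in step 3. Let $\Omega$ consist of $X,Y,\pi$, all durations, all proposed moves, the randomness of all views, and the coins of the $(j-1)$-outer moves. It does not include the directions. Outside a negligible event determined by $\Omega$, locality gives:

- The sets $U'\subseteq B\subseteq U$ are determined by $\Omega$.
- Tokens outside $U'$ stay beyond tier $p_{j-1}+1$ throughout the runs in steps 2 and 3.
- Tokens outside $B$ stay beyond tier $p_{j-1}+2R$ throughout those runs.

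Let $\mathcal O$ consist of $\Omega$, $z''$ and the directions in the recursive list. The directions of $U\setminus B$ are never read. They are therefore uniform given $\mathcal O$ and the directions of $B\setminus U'$.

If $j=1$, the directions of $B\setminus U'$ are not read either, and Lemma 11 applies with $I=0$.

If $j\ge2$, they are read only by $f_{j-1}$, during step 2. Compare with the experiment in which step 2 accepts moves with probability $a(\theta_{j-2})$. There these directions are uniform given $\mathcal O$. By the chain rule, (1) and Lemma 13, the relative entropy between the two experiments is
$$\mathbb E\sum_{\text{steps}}\mathrm{kl}(\theta_{j-1}\|\theta_{j-2})\le\mathbb E\,c_{j-1}(\sigma')+2\beta_{j-1}t_{j-1}\le4\beta_{j-1}t_{j-1}.$$
By data processing, Lemma 11 applies with $I=4\beta_{j-1}t_{j-1}$ and $q\le|B|=\tilde O(t_{j-1}/\nu)$. By (2), the contribution is
$$\tilde O\big(t_{j-1}\sqrt{\beta_{j-1}/\nu}+n_j/\sqrt\lambda\big)=o(\nu w_j).$$
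Markov's inequality proves (3).

**Part 2: the counter $c_j$ cannot fall far.** Let $\Gamma$ be the maximum of $(-c_j(\sigma_r))_+$ over the times $r\le t_j$ with $\psi_j(\sigma_r)\ge1/2$. Put $\Gamma=0$ if there is no such time.

Couple the run with the long score $W$. For $\eta\ge0$, stop at the first such time with $-c_j(\sigma_r)>\eta$. The future moves and $r^*$ are independent of the run so far.

If $r^*\ge r$ and the script is safe, then $U$ is the view of $\sigma_r$ generated by the next $r^*-r$ moves. Since $r\le\nu T_j$, the law of $r^*-r$ is within $\nu$ of that of the duration of a view. For $j=J$, the set $U$ is exactly the view. So, apart from the negligible event of an unsafe script, the readout at this time is good with conditional probability at least $1/3$.

By (G2) and (G3), a good readout has value at least $h_j(X)-c_j(\sigma_r)-4w_j$. Thus
$$\Pr[\Gamma>\eta]\le3\Pr[W-h_j(X)>\eta-4w_j]+n^{-\omega(1)}.$$
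Integrating over the polynomial range of $\Gamma$ and using Lemma 15(b) gives $\mathbb E\Gamma=O(w_j)$.

We must also bound the step taken at time $\tau_j$. We have $|\theta_{j-1}|\le w_j$, and a move with $\theta_j<-w_j$ is accepted with probability at most $e^{-w_j}$. So, except with negligible probability, no step lowers $c_j$ by more than $2w_j$. Therefore, for every $r\le t_j$,
$$\mathbb E\big(-c_j(\sigma_{r\wedge\tau_j})\big)_+=O(w_j).\tag{4}$$

**Part 3: conclusion.** Combining (3), (4) and Lemma 13(b) gives
$$\mathbb E\,\psi_j(\sigma_{r\wedge\tau_j})\ge1-O(\nu)-O(w_j/k_j)=1-O(\nu).$$
Taking $r=t_j$ shows that $\Pr[\tau_j\le t_j]=O(\nu)$. It follows that $\mathbb E\psi_j(\sigma_r)\ge1-O(\nu)$ for every $r\le t_j$, which is the claim about readouts.

Finally, Lemma 13(b) and (4) show that the positive part of $c_j(\sigma_{r\wedge\tau_j})$ has mean $O(k_j)$. For $j<J$ this is $o(\nu w_{j+1})$, and Markov's inequality gives the counter bound. ∎

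### C. An Approximately Private Model

Define the *defect* of a distribution $\mu$ on $\{0,1\}^n$ by
$$\mathrm{def}(\mu)=\frac1n\sum_{i,x}\big(\mu(x)-e^\varepsilon\mu(x^i)\big)_+ .$$
Put $T=t_J=n^{10}$. Let $Z_0$ be the point of a run of $K_J$ from the root, at a uniform time in $\{0,\dots,T-1\}$.

**Lemma 17.** *With probability $1-O(\nu)$, some $x'$ within distance $\nu n$ of $Z_0$ has $g(x')=g(X)$. The expected defect of the law of $Z_0$ given $Y$ is $O(e^\varepsilon\nu)$.*

*Proof.* Before time $\tau_J$, the state has a good readout with positive probability. A readout takes at most $2t_{J-1}\le2\nu^2n$ steps. So (G1) and Lemma 16 give the first claim.

Each step changes each counter by at most $n$. Thus (G3) also shows that $c_0,\dots,c_{J-1}$ are at most $O(n^2)$ up to and including time $\tau_J$. Moreover $c_J=k_J(\psi_J(\sigma)-\psi_J(\sigma_0))\le n$.

Condition on $X$, $Y$ and the directions, and define the subprobability measure
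$$\rho(\sigma)=\frac1T\sum_{r<T}\Pr[\sigma_r=\sigma,\ r<\tau_J].$$
Telescoping gives
$$\rho K_J-\rho=\frac1T\big(\mathrm{law}(\sigma_{T\wedge\tau_J})-\mathrm{law}(\sigma_0)\big).\tag{5}$$

*The measure is nearly reversible.* Let $K^m$ be the step of $K_J$ with move $m$, and put $\Phi(\rho)=\sum_\sigma\rho(\sigma)(\mathcal C(\sigma)-\ln\rho(\sigma))$. Since $K^m$ redistributes each pair in proportion to $e^{\mathcal C}$, we have $\mathrm{KL}(\rho\|\rho K^m)=\Phi(\rho K^m)-\Phi(\rho)$. By concavity,
$$\mathbb E_m\mathrm{KL}(\rho\|\rho K^m)\le\Phi(\rho K_J)-\Phi(\rho)=O(n^2/T).$$
For the last bound, the change in the mean of $\mathcal C$ is at most $O(n^2/T)$ by (5). The change in entropy is also $O(n^2/T)$, because the two measures are within $2/T$ in $\ell_1$ and are supported on at most $e^{n^2}$ states. Pinsker's inequality now gives $\mathbb E_m\|\rho-\rho K^m\|_1=O(n^{-4})$.

*The biases are small.* By (1), Lemma 13(a) and (5),
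$$\sum_\sigma\rho(\sigma)\,\mathbb E_m\mathrm{kl}(\theta_J\|\theta_0)\le O(n^2/T)+2\sum_j\beta_j=O(\nu^6).$$
By Pinsker's inequality, we may replace $a(\theta_J)$ by $a(\theta_0)$ at a cost of $O(\nu^3)$. Writing $m\sigma$ for $m^{(J)}\sigma$, we obtain
$$\mathbb E_m\sum_\sigma\big|\rho(\sigma)a(\theta_0(\sigma,m))-\rho(m\sigma)a(\theta_0(m\sigma,m))\big|=O(\nu^3).\tag{6}$$
For moves of any one type the bound is $\tilde O(\nu^3)$.

*The flipped coordinate is nearly uniform.* Undo the conditioning, and sum out $X$, the counters and the reference values. This gives a measure on $(y,\text{directions},z,\pi)$ that still satisfies (6). Let $Q(y,z)$ be its marginal.

Since $\theta_0=0$ on swaps, a random swap of any type changes this measure by $\tilde O(\nu^3)$ in expected $\ell_1$ distance. Choose one uniform cell in each tier, and swap along these cells from the last tier to the first. This brings a uniform token of the last tier to a uniform cell of tier 1. By the triangle inequality, it changes the measure by $\tilde O(\nu^3)$ in expectation.

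The last tier holds all but an $o(\nu)$ fraction of the tokens. The empirical distribution of all directions has expected distance $O(\sqrt{n/n_J})=O(\nu)$ from uniform. So the joint measure of $(y,z)$ and the direction in a uniform cell of tier 1 is within $O(\nu)$ of $Q\times\mathrm{unif}$.

Applying (6) to flips therefore gives
$$\frac1n\sum_{y,z,i}\big|Q(y,z)\,a(\theta(z,i))-Q(y,z^i)\,a(-\theta(z,i))\big|=O(\nu).$$
Since $|\theta|\le\varepsilon$, the quantity $(Q(y,z)-e^\varepsilon Q(y,z^i))_+$ is at most $1+e^\varepsilon$ times the corresponding summand. Finally, by Lemma 16 the law of $(Y,Z_0)$ equals $Q$ plus a measure of mass $O(\nu)$. ∎

## VII. From Approximate to Pure Privacy

This section is purely statistical.

**Lemma 18.** *For every distribution $\mu_0$ on $\{0,1\}^n$ and every $0<\eta<1/2$, there is an $(\varepsilon+2\eta)$-smooth distribution $\hat\mu$ with*
$$\mathcal W(\mu_0,\hat\mu)\le\eta n+2n\,\mathrm{def}(\mu_0)/\eta^3 .$$

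*Proof.* Obtain $\mu$ from $\mu_0$ by flipping each bit independently with probability $\eta$. This costs at most $\eta n$ in transport. By convexity it does not increase the defect. It also ensures that $\mu(x)/\mu(x^i)\le1/\eta$.

Let $\hat\mu$ maximize $H(\hat\mu)-(\varepsilon+2\eta)\mathcal W(\mu,\hat\mu)$. Moving mass from $x$ to $x^i$ raises the entropy at rate $\ln(\hat\mu(x)/\hat\mu(x^i))$, and raises the transport distance at rate at most 1. Hence $\hat\mu$ is $(\varepsilon+2\eta)$-smooth. Comparing it with $\mu$ gives
$$(\varepsilon+2\eta)\,\mathcal W(\mu,\hat\mu)\le H(\hat\mu)-H(\mu).\tag{7}$$

We next bound the right side. For $0<t<1$, let $(V,\hat V)$ be the coupling of $\mu$ and $\hat\mu$ that minimizes $\ln(1/t)\,\mathbb E\,d(V,\hat V)-H(V,\hat V)$. By Lagrange multipliers, its law has the form $\phi(x)\hat\phi(z)t^{d(x,z)}$. Its expected distance tends to $\mathcal W(\mu,\hat\mu)$ as $t\to0$.

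Let $s_i(x)=\Pr[\hat V_i\ne x_i\mid V=x]$, and let $q_z$ be the law of $V$ given $\hat V=z$. Whenever $z_i\ne x_i$, the product form gives
$$\frac{\mu(x)}{\mu(x^i)}=\frac{q_z(x)}{q_z(x^i)}\cdot\frac1{s_i(x)+(1-s_i(x))t^2}.$$
Take logarithms, sum over the coordinates where $V$ and $\hat V$ differ, and take expectations. Let $H_2$ denote binary entropy.

For the first factor, condition on $\hat V$ and $V_{-i}$, and use $s\ln\frac s{1-s}\ge s-H_2(s)$. Its contribution is at least
$$\mathbb E\,d(V,\hat V)-\sum_iH(V_i\mid\hat V,V_{-i})\ge\mathbb E\,d(V,\hat V)-H(V\mid\hat V).$$
For the second factor, use $-s\ln(s+t^2)\ge H_2(s)-s-t^2$. Its contribution is at least $H(\hat V\mid V)-\mathbb E\,d(V,\hat V)-nt^2$. Adding the two gives
$$H(\hat\mu)-H(\mu)\le\mathbb E\sum_{i:V_i\ne\hat V_i}\ln\frac{\mu(V)}{\mu(V^i)}+nt^2 .$$

The expected number of coordinates whose ratio exceeds $e^{\varepsilon+\eta}$ is at most $n\,\mathrm{def}(\mu)/(1-e^{-\eta})\le2n\,\mathrm{def}(\mu)/\eta$. Each such coordinate contributes at most $\ln(1/\eta)\le1/\eta$. Letting $t\to0$ yields
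$$H(\hat\mu)-H(\mu)\le(\varepsilon+\eta)\,\mathcal W(\mu,\hat\mu)+2n\,\mathrm{def}(\mu)/\eta^2 .$$
Together with (7), this proves the lemma. ∎

## VIII. Putting Things Together

*Proof of Theorem 3.* (a) We have $\nu=\Theta(n^{-\chi})$ for a constant $\chi>0$ that depends only on $\gamma$. Take $c=\chi/20$, so that $e^\varepsilon\nu=O(\sqrt\nu)$.

Apply Lemma 18 with $\eta=\nu^{1/8}$ to the law of $Z_0$ given each value of $Y$. By Lemma 17, this gives $Z$ that satisfies property 3 and has $\mathbb E\,d(Z,Z_0)=O(\nu^{1/8}n)$.

Let $X'$ be a point nearest to $Z_0$ with $g(X',Y)=g(X,Y)$. Lemma 17 and Markov's inequality give property 2.

(b) Use the constant $c$ that part (a) provides for $\gamma/2$. Consider the laws of $(X',Z,Y)$ that have the correct $Y$-marginal and satisfy properties 2 and 3. They form a compact convex set.

Fix a mixture of circuits of size $S$ and their negations. By Fact 7, its acceptance probability is everywhere within $1/n$ of $g/n$, for some $g$ of size $S\cdot\mathrm{poly}(n)$ with values in $\{0,\dots,n\}$. Part (a) gives a law in our set against which this mixture has advantage at most $2/n$. The minimax theorem gives one law that works for all the circuits. ∎

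In the remaining proofs we apply Theorem 3(a) with $\gamma/2$ in place of $\gamma$.

*Proof of Corollary 4.* Let $X$ be uniform, let $Y$ be the mechanism's output on $X$, and take $g=u$. On input $x$, the new mechanism samples $(Z,Y)$ independently of $x$ and outputs $Y_{x\oplus Z}$.

Since $Z$ is smooth given $Y$, the pair $(Y,x\oplus Z)$ is $(\varepsilon+n^{-c},0)$-SDP. The output is a function of this pair. Moreover,
$$u(X'\oplus x\oplus Z,\ Y_{x\oplus Z})=u(X',Y)=u(X,Y),$$
and the dataset $X'\oplus x\oplus Z$ is at distance $d(X',Z)$ from $x$. ∎

Under an $O(1)$-smooth law, each bit takes either value with probability $\Omega(1)$, given the earlier bits. Hence
$$\text{an $O(1)$-smooth law gives mass $e^{-\Omega(n)}$ to any ball of radius $o(n)$.}\tag{8}$$

*Proof of Corollary 5.* Let $X$ be uniform, let $Y=C$ be the output circuit, and take $g(x,C)=C(x)$. For each $C$ whose accepting set fits in a ball of radius $\tau$, fix such a ball.

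When the mechanism succeeds, this ball exists and contains $X'$. Except with probability $n^{-c}$, the point $Z$ is then within $\tau+n^{1-c}$ of its center. The center depends only on $Y$. By (8), the success probability is at most $n^{-c}+e^{-\Omega(n)}$. ∎

*Proof of Corollary 6.* Let $X$ be uniform, let $Y$ be the output, and put $r=\lfloor\kappa/(10\log_2n)\rfloor$. Suppose the success probability is at least $e^{-r/2}$.

Define $\omega(x,y)=e^{-d(x,C^{-1}(1))}$ if $V$ accepts $y$ and this distance is at most $r$. Otherwise put $\omega(x,y)=0$. The level sets of $\omega$ have circuits of size $2^{\kappa/8}$. Also $\mathbb E\,\omega(X,Y)\ge e^{-r/2}$ and $\omega(x,y)\le e\,\omega(x^i,y)+e^{-r}$. So for every circuit $\mathcal A$ of size $2^{\kappa/4}$, privacy gives
$$\mathbb E[\omega(X,Y)\mathcal A(X^i,Y)]\le e^{\varepsilon+1}\,\mathbb E[\omega(X,Y)\mathcal A(X,Y)]+e\,2^{-\kappa}+e^{-r}.$$

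Reweighting the law of $(X,Y)$ by $\omega$ thus produces an $(\varepsilon+1,1/n,2^{\kappa/4})$-private pair. Apply Theorem 3(a) to it, with $g$ the indicator of $\omega>0$. With probability $1-o(1)$, the point $Z$ lies in a ball of radius $\tau+r+n^{1-c}=o(n)$ determined by $Y$. This contradicts (8).

For the matching construction, let $r=\lceil2\kappa/\varepsilon\rceil$. Greedily choose a code with distance greater than $2r+1$ and density at least $(n+1)^{-(2r+1)}$.

If $x$ is at distance $q\le r$ from a codeword, output the canonical circuit accepting only that codeword with probability $a(\varepsilon(r/2-q))$. In every other case output $\bot$. The verifier accepts exactly these canonical circuits.

Within a ball, both output probabilities change by a factor of at most $e^\varepsilon$ along an edge. Across its boundary they change by at most $e^{-\varepsilon r/2}\le2^{-\kappa}$. So the mechanism is $(\varepsilon,2^{-\kappa})$-SDP. It succeeds on each codeword with probability at least $1/2$. ∎

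## IX. Conclusion and Discussion

Against subexponential adversaries, CDP gains only lower-order terms over pure SDP on efficiently checkable shift-invariant tasks, once $n^{1-c}$ records may be changed. In particular, the task of [GIKKM23] can reach that security level only if $\mathcal R$ has density $2^{-n^{\Omega(1)}}$.

The main open problem is the case of polynomial-size adversaries. Our method is limited by the square-root loss in part 1 of Lemma 16. That loss also makes $c$ exponentially small in $1/\gamma$.

We do not know whether the $n^{1-c}$ changed records in Corollary 4 are necessary. They arise from the readout and from Lemma 18.

Finally, we do not know when the resulting SDP mechanism can be made efficient.
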